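\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sB}{\mathsf{B}}

\begin{document}

\title{On the Rate Loss Caused by Distributed States in Gaussian Interference Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we consider the additive state-dependent Gaussian interference channel (ASD-GIC) and its extension to $K$ transmitters, $J$ receivers and an arbitrary set of messages. Each transmitter knows only its own state, which has unbounded variance and passes through the same constant real gains as its input. For every channel matrix with nonzero entries, we determine the rate lost to the states, in the worst case over message sets, up to multiplicative and additive constants that depend only on the matrix. At large power $P$ the loss is of order $(\log P)/t(P)$. Here $t(P)$ is the smallest size, measured by degree and logarithmic height, of an integer polynomial whose value at the cross-ratios of the gains is nonzero and at most $1/P$ in modulus. Consequently, the states cost no degrees of freedom, and the $K$-user ASD-GIC has $K/2$ of them for almost all gains. The loss is bounded if and only if all cross-ratios are algebraic. In the two-user channel where both receivers decode both messages, it is $\Theta(\sqrt{\log P})$ for almost all gains, although each receiver alone could be served with a bounded loss.
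\end{abstract}

\section{Introduction}

The interference channel (IC) describes several links that share one medium. For two users and strong interference, its Gaussian capacity region is the intersection of two multiple-access channel (MAC) regions \cite{Sato,HK}, and for arbitrary gains it is known to within one bit \cite{ETW}. For $K$ users, interference alignment gives $K/2$ degrees of freedom (DoF) with time-varying gains \cite{CJ} and with almost all constant gains \cite{Motahari}. With constant gains the DoF depend on the arithmetic of the channel matrix \cite{EO,WSV}.

Several state-dependent versions of the two-user IC have been studied, mostly with states that are known to both transmitters \cite{Zhang,Duan,Sun}. Ghasemi-Goojani and Behroozi \cite{GB} introduced the additive state-dependent Gaussian IC (ASD-GIC), in which each input is accompanied by an independent state of unbounded variance. They derived an outer bound, treated each receiver as a doubly dirty MAC, and took the smaller of the two resulting lattice rates.

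In this paper, we study the question that this model raises: \emph{can transmitters that know only their own states align them at all receivers at once, and at what price?} The lattices in \cite{GB} are matched to one receiver at a time, so the question is not answered there.

With one receiver the price is bounded. A single known state costs nothing \cite{Costa}, and lattice strategies extend this to arbitrary state sequences \cite{ESZ}. For the doubly dirty MAC, Philosof, Zamir, Erez and Khisti \cite{PZEK} showed that Costa's binning fails, whereas a common lattice comes within $0.167$ bit of capacity. Extensions appear in \cite{Wang,KKE}. With several receivers, a lattice that aligns the states at one receiver is in general useless at the others. It is also known that one transmitter facing independent strong states at several receivers can do essentially no better than serve them in turn \cite{KELW}. One might therefore expect the ASD-GIC to lose degrees of freedom.

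We show that it does not, and we find the order of the loss. Let $H=(h_{jk})$ be a fixed real $J\times K$ matrix with nonzero entries. Let $\Delta(P)$ be the largest rate per message lost to the states, over all message sets. We prove that for large $P$
\begin{equation}
c\,\frac{\log P}{t_H(P)}-C\;\le\;\Delta(P)\;\le\;C\,\frac{\log P}{t_H(P)}+C, \label{eq:main}
\end{equation}
where $c,C>0$ depend only on $H$. The quantity $t_H(P)$, defined in (\ref{eq:tH}), measures how complicated an integer polynomial must be to take a nonzero value of modulus at most $1/P$ at the cross-ratios $h_{jk}h_{11}/(h_{j1}h_{1k})$. It follows that $\Delta(P)=o(\log P)$, that $\Delta(P)$ is bounded exactly when the cross-ratios are algebraic, and that $\Delta(P)=\Theta((\log P)^{s/(s+1)})$ for almost all $H$, where $s=(J-1)(K-1)$. In particular, the capacity region of two doubly dirty MACs that share their transmitters can be arbitrarily far from the intersection of their individual regions. We know of no earlier result of this kind for more than one receiver. The bounds compare two capacity regions without computing either, and we do not optimize the constants.

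The closest results in additive combinatorics concern finite sets $A\subset\R$ and a transcendental $\lambda$. Konyagin and {\L}aba \cite{KL} showed that $|A+\lambda A|/|A|$ tends to infinity with $|A|$ and can be as small as $2^{O(\sqrt{\log|A|})}$. Conlon and Lim \cite{CL} proved the matching lower bound. Our converse must instead handle noise and hold per symbol at every block length. It rests on an entropy inequality (Lemma~\ref{lem:poly}) whose proof combines Petridis's minimization argument \cite{Petridis} with the use of conditioned copies in \cite{GGMT}. Our coding scheme replaces the lattice by a Bohr set. Its frequencies are boxes of monomials, as in \cite{CJ,Motahari}, with the balance between degree and height used in \cite{KL}.

Section~\ref{sec:model} describes the channel model. The outer bound is proved in Section~\ref{sec:outer}. Section~\ref{sec:inner} gives the achievable rate-regions and compares them with the outer bound. Section~\ref{sec:concl} concludes the paper, and two lemmas are proved in the appendices.

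\section{Channel Model}\label{sec:model}

\subsection{Notations and Channel Model}

Vectors are in boldface and $\|\cdot\|$ is the Euclidean norm. We write $\log$ for the base $2$ logarithm, $h(\cdot)$ for differential entropy, $[x]^+=\max\{x,0\}$ and $\log^+x=[\log x]^+$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $H$. They may change from line to line.

There are $K\ge2$ transmitters and $J\ge2$ receivers. Over $n$ channel uses, receiver $j$ observes
\begin{equation}
\bs Y_j=\sum_{k=1}^K h_{jk}(\bs X_k+\bs S_k)+\bs Z_j,\qquad \bs Z_j\sim\mathcal N(\bs 0,\bs I_n). \label{eq:channel}
\end{equation}
The gains are real, nonzero and known to all nodes. The states $\bs S_k\sim\mathcal N(\bs 0,Q\bs I_n)$, the noises and the messages are mutually independent. Unequal noise variances and fixed ratios between the powers can be absorbed by scaling the rows and columns of $H$. Up to this scaling, the ASD-GIC of \cite{GB} is the case
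\begin{equation}
H=\begin{pmatrix}1&\sqrt{a_{12}}\\ \sqrt{a_{21}}&1\end{pmatrix}. \label{eq:two}
\end{equation}

A \emph{message set} is a finite family of independent uniform messages $W_i$ with rates $R_i$. Each message is known to a nonempty set of transmitters and demanded by a nonempty set of receivers. This covers the $K$-user IC, X networks, compound MACs and cooperating base stations. We write $W$ for the family of all messages and $\rho_j$ for the total rate demanded by receiver $j$.

The input $\bs X_k$ is a function of the messages known to transmitter $k$ and of the whole sequence $\bs S_k$. It always satisfies $\|\bs X_k\|^2\le nP$. No other node knows $\bs S_k$.\footnote{The text of \cite{GB} describes the states as known at both transmitters, but in its definition of the encoders, its outer bound and its schemes, encoder $k$ uses only $\bs S_k$. We adopt the latter model.}

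Let $\cC_Q(P)$ be the capacity region under the average error criterion, so that $\cC_0(P)$ is the region without states. These regions shrink as $Q$ grows, because an independent Gaussian component of the states can be revealed to all nodes and fixed at its best value. The region for states of unbounded variance is $\cC_\infty(P)=\bigcap_{Q\ge0}\cC_Q(P)$. The \emph{rate loss} $\Delta(P)$ is the infimum of all $\Delta\ge0$ such that, for every message set,
\[
(R_i)_i\in\cC_0(P)\quad\Longrightarrow\quad([R_i-\Delta]^+)_i\in\cC_\infty(P).
\]
Our codes work for arbitrary state sequences, so (\ref{eq:main}) also holds when the states are arbitrary.

\subsection{Cross-Ratios}

Factor the gains as
\begin{equation}
h_{jk}=r_j\,g_{jk}\,b_k,\qquad r_j=h_{j1},\quad b_k=\frac{h_{1k}}{h_{11}},\quad g_{jk}=\frac{h_{jk}h_{11}}{h_{j1}h_{1k}}. \label{eq:factor}
\end{equation}
Then $b_1=g_{j1}=g_{1k}=1$. The remaining $s=(J-1)(K-1)$ numbers $g_{jk}$ are the \emph{cross-ratios}, and we collect them in $\bs g\in\R^s$. They are unchanged by scaling rows and columns. For (\ref{eq:two}) the only cross-ratio is $1/\sqrt{a_{12}a_{21}}$. Let $\tau$ be the transcendence degree of $\Q(\bs g)$ over $\Q$.

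For $p\in\Z[x_1,\dots,x_s]$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. The \emph{size} $t(p)$ is the least integer $t\ge1$ with $\deg p\le t$ and $\|p\|_1\le2^t$. We define
\begin{equation}
t_H(P)=\min\left\{t(p):\ 0<|p(\bs g)|\le 1/P\right\}, \label{eq:tH}
\end{equation}
with $\min\emptyset=\infty$. There are finitely many polynomials of each size, so
\begin{equation}
t_H(P)\to\infty\quad\text{as }P\to\infty. \label{eq:tinf}
\end{equation}
If $\tau\ge1$, we also have, for $P\ge2$,
\begin{equation}
t_H(P)\le C(\log P)^{1/(\tau+1)}. \label{eq:dirichlet}
\end{equation}
To see this, take $\tau$ algebraically independent cross-ratios, and consider the polynomials in them with partial degrees less than $m$ and coefficients in $\{0,\dots,2^m-1\}$. They take $2^{m^{\tau+1}}$ distinct values in an interval of length $2^{O(m)}$. Hence some difference of two of them has size $O(m)$ and a nonzero value of modulus at most $2^{O(m)-m^{\tau+1}}$.

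\section{Outer Bound}\label{sec:outer}

We use two known inequalities \cite{KM}. For independent random vectors in $\R^n$ with finite second moments and finite entropies,
\begin{align}
h(\bs A_1+\bs A_2+\bs A_3)+h(\bs A_2)&\le h(\bs A_1+\bs A_2)+h(\bs A_2+\bs A_3),\label{eq:sub}\\
h(\bs A_1-\bs A_3)+h(\bs A_2)&\le h(\bs A_1-\bs A_2)+h(\bs A_2-\bs A_3).\label{eq:ruzsa}
\end{align}
Also, adding an independent summand never decreases entropy. The next lemma isolates the step behind the outer bounds of \cite{PZEK,GB}.

\begin{lem}\label{lem:gauss}
Let $\bs A,\bs V$ have finite second moments, let $h(\bs A)$ be finite, and let $\bs Z\sim\mathcal N(\bs0,\sigma^2\bs I_n)$ be independent of $(\bs A,\bs V)$. Then
\[
h(\bs A)\le h(\bs V+\bs Z)+\frac n2\log\left(1+\frac{\E\|\bs A-\bs V\|^2}{n\sigma^2}\right).
\]
\end{lem}
\begin{IEEEproof}
With $\bs B=\bs V+\bs Z$, we have $h(\bs A)-h(\bs B)=h(\bs A|\bs B)-h(\bs B|\bs A)\le h(\bs A-\bs B)-h(\bs Z)$. Now bound $h(\bs A-\bs B)$ by the entropy of a Gaussian vector with the same second moment.
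\end{IEEEproof}

The main tool is the following lemma. The cost of dilating by an integer is known to be logarithmic in that integer \cite{Bukh,WSV}. The lemma shows that the cost of dilating by the value of a polynomial is linear in its size, however many monomials it contains.

\begin{lem}\label{lem:poly}
Let $\bs U$ be a random vector in $\R^n$ with finite second moment and finite entropy, and let $\bs U',\bs U^{(1)},\bs U^{(2)},\dots$ be independent copies of it. Let $g_1,\dots,g_s$ be nonzero reals and put $(\alpha_1,\dots,\alpha_{s+3})=(1,1,-1,g_1,\dots,g_s)$. If $D>0$ and
\[
h\Big(\sum_{i=1}^{s+3}\alpha_i\bs U^{(i)}\Big)\le h(\bs U)+D,
\]
then for every $p\in\Z[x_1,\dots,x_s]$,
\[
h\big(\bs U+p(g_1,\dots,g_s)\,\bs U'\big)\le h(\bs U)+25\,t(p)\,D.
\]
\end{lem}
\begin{IEEEproof}
See Appendix 1.
\end{IEEEproof}

\begin{thm}\label{thm:outer}
Let $Q\ge P\ge1$, and let $p$ be an integer polynomial with $\delta=p(\bs g)\ne0$. For every message set, every point of $\cC_Q(P)$ satisfies
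\begin{equation}
\frac1J\sum_{j=1}^J\rho_j\le\frac12\log P-\frac{c}{t(p)}\log^+\min\left\{P,\ \frac QP,\ \frac1{\delta^2},\ \delta^2Q\right\}+C. \label{eq:outer}
\end{equation}
The constants can be chosen uniformly on compact sets of matrices with nonzero entries.
\end{thm}
\begin{IEEEproof}
Put $\bar\rho=\frac1J\sum_j\rho_j$ and $h_*=\frac n2\log(Q/P)$. By Fano's inequality there is a code, of some length $n$, with $n(\rho_j-1)\le I(W;\bs Y_j)$ for all $j$. Since $Q\ge P\ge1$, we have $h(\bs Y_j)\le\frac n2\log Q+O(n)$. Hence for some value $w$ of the messages,
\begin{equation}
\sum_j\big[h(\bs Y_j|W=w)-h_*\big]\le nJ\left(\tfrac12\log P-\bar\rho\right)+O(n). \label{eq:fano}
\end{equation}
Fix $W=w$, so that $\bs X_k$ is a function of $\bs S_k$. With new independent standard Gaussian vectors $\tilde{\bs Z}_k$, define the independent vectors
\[
\bs U_k=b_k(\bs S_k+\bs X_k)+\tilde{\bs Z}_k.
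\]
Apply Lemma~\ref{lem:gauss} with $\bs A=b_k\bs S_k$ and $\bs V+\bs Z=\bs U_k$, and then with $\bs A=\sum_kg_{jk}\bs U_k$ and $\bs V+\bs Z=\bs Y_j/r_j$. This gives
\begin{equation}
h(\bs U_k)\ge h_*-O(n),\qquad h\Big(\sum_kg_{jk}\bs U_k\Big)\le h(\bs Y_j|W=w)+O(n). \label{eq:low}
\end{equation}
Since $h(\sum_kg_{jk}\bs U_k)\ge h(\bs U_1)$, each term on the left of (\ref{eq:fano}) is at least $-O(n)$. We may therefore choose a constant $C_1$ such that
\[
\zeta:=\tfrac12\log P-\bar\rho+C_1\ge1,
\]
and each of those terms is then at most $O(n\zeta)$. Write $\bs U=\bs U_1$. Dropping summands in (\ref{eq:low}), we get
\begin{equation}
h(\bs U)\le h(\bs U+g_{jk}\bs U_k)\le h_*+O(n\zeta),\qquad j\ge1,\ k\ge2. \label{eq:pair}
\end{equation}

Let $\bs U'$ be an independent copy of $\bs U$. By (\ref{eq:sub}) with $\bs A_2=g_{jk}\bs U_k$, and by (\ref{eq:ruzsa}) with $\bs A_2=-\bs U_2$,
\begin{align*}
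h(\bs U+g_{jk}\bs U')&\le h(\bs U+g_{jk}\bs U_k)+h(\bs U_k+\bs U')-h(\bs U_k),\\
h(\bs U-\bs U')&\le2h(\bs U+\bs U_2)-h(\bs U_2).
\end{align*}
Recall that $g_{1k}=1$. By (\ref{eq:low}) and (\ref{eq:pair}), we obtain $h(\bs U+\alpha\bs U')\le h(\bs U)+O(n\zeta)$ whenever $\alpha$ is $1$, $-1$ or a cross-ratio. Repeated use of (\ref{eq:sub}) gives
\[
h\Big(\sum_i\alpha_i\bs U^{(i)}\Big)-h(\bs U)\le\sum_{i\ge2}\big[h(\bs U+\alpha_i\bs U')-h(\bs U)\big]=O(n\zeta).
\]
Thus, by Lemma~\ref{lem:poly} and (\ref{eq:pair}),
\begin{equation}
h(\bs U+\delta\bs U')\le h_*+O\big(n\,t(p)\,\zeta\big). \label{eq:up}
\end{equation}

We now bound the same entropy from below. The factor $\delta$ weakens the input in $\bs U'=\bs S'+\bs X'+\tilde{\bs Z}'$, while the state $\delta\bs S'$ can remain strong. Let $\bs B=\bs S_1+\bs X_1+\delta\bs S'+\bs Z''$, where $\bs Z''$ is a new standard Gaussian vector. Apply Lemma~\ref{lem:gauss} with $\bs A=\bs S_1$ and $\bs Z=\delta\bs S'+\bs Z''$, and then with $\bs A=\bs B$ and $\bs Z=\tilde{\bs Z}_1$:
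\begin{align*}
\frac n2\log(2\pi eQ)&\le h(\bs B)+\frac n2\log\Big(1+\frac{P}{\delta^2Q}\Big),\\
h(\bs B)&\le h(\bs U+\delta\bs U')+\frac n2\log\big(2+2\delta^2P\big).
\end{align*}
Adding these inequalities, we obtain
\[
h(\bs U+\delta\bs U')\ge h_*-\frac n2\log\Big(\frac1P+\frac PQ+\delta^2+\frac1{\delta^2Q}\Big).
\]
Together with (\ref{eq:up}) and $t(p)\zeta\ge1$, this shows that $\log^+\min\{P,Q/P,\delta^{-2},\delta^2Q\}=O(t(p)\zeta)$, which is (\ref{eq:outer}). The constants involve only $J$, $K$ and upper and lower bounds on the $|h_{jk}|$.
\end{IEEEproof}

Take $p$ attaining the minimum in (\ref{eq:tH}), or $p=1$ if there is none, and let $Q\to\infty$. We conclude that every point of $\cC_\infty(P)$ satisfies
\begin{equation}
\frac1J\sum_j\rho_j\le\frac12\log P-c\,\frac{\log P}{t_H(P)}+C. \label{eq:outer2}
\end{equation}

\section{Achievable Rate-Regions}\label{sec:inner}

\subsection{An Achievable Rate-Region Based on Random Coding}

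Each transmitter will move its scaled state to a nearby point of one set $A\subset\R$. The set must have no large gaps, and its images at all receivers must be sparse. We call $A$ \emph{$(L,\kappa)$-aligning} if
\begin{enumerate}
\item $A$ meets every closed interval of length $L$, and
\item for each $j$, the part of $B_j=\{\sum_kg_{jk}(a_k-a_k'):a_k,a_k'\in A\}$ in any interval of length $L$ can be covered by at most $\kappa$ intervals of length $1$.
\end{enumerate}
For integer cross-ratios, the lattice $L\Z$ is $(L,2)$-aligning.

\begin{prop}\label{prop:code}
Let $P\ge1$. If an $(L,\kappa)$-aligning set exists for some $L\ge\sqrt P$, then $\Delta(P)\le\log\kappa+C$. The codes use the states causally, and their error probability tends to zero uniformly over all state sequences.
\end{prop}
\begin{IEEEproof}
Shrinking $A$ and $L$ by the same factor preserves both properties, so we may assume $L=\frac12\sqrt P\min_k|b_k|$. We use only one fixed point of $A$ from each interval $[iL,(i+1)L]$, $i\in\Z$, and we call this countable subset $A'$.

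Fix a message set and $(R_i)\in\cC_0(P)$. By Fano's inequality there is a code for the channel without states, with length $n$, codewords $\bs u_k$ and outputs $\bs Y_j^0$, such that $I(W_i;\bs Y_j^0)\ge n(R_i-\frac12)$ whenever receiver $j$ demands $W_i$. Put $\bs V_j=\lfloor\frac12\sum_kh_{jk}\bs u_k\rfloor\in\Z^n$. Since
\[
I(W;\bs Y_j^0|\bs V_j)\le h(\bs Y_j^0-2\bs V_j)-h(\bs Z_j)\le\frac n2\log5,
\]
we have
\begin{equation}
I(W_i;\bs V_j)\ge n(R_i-2). \label{eq:IV}
\end{equation}

\emph{Encoding.} We use this code $\ell$ times and put $n'=n\ell$. For each $i$, draw $\lfloor2^{n'R_i'}\rfloor$ outer words of length $\ell$, with letters i.i.d.\ and uniform on the alphabet of $W_i$. From now on $\bs u_k$ and $\bs V_j$ denote the concatenated vectors of length $n'$. At each time, transmitter $k$ picks $a_k\in A'$ within distance $L$ of $b_kS_k$ and sends
\[
X_k=\Big(\frac{a_k}{b_k}-S_k\Big)+\frac{u_k}2.
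\]
Over the block each of the two terms has norm at most $\frac12\sqrt{n'P}$, so the power constraint holds. By (\ref{eq:factor}),
\[
\bs Y_j=r_j\sum_kg_{jk}\bs a_k+\frac12\sum_kh_{jk}\bs u_k+\bs Z_j.
\]

\emph{Decoding.} We always have $\|\bs V_j\|\le C_2\sqrt{n'P}$ for a constant $C_2$. Receiver $j$ calls $\bs v\in\Z^{n'}$ \emph{plausible} if $\|\bs v\|\le C_2\sqrt{n'P}$ and
\[
\Big\|\bs Y_j-\bs v-r_j\sum_kg_{jk}\bs a_k'\Big\|\le3\sqrt{n'}\quad\text{for some }\bs a_1',\dots,\bs a_K'\in(A')^{n'}.
\]
For each demanded message, it looks for the unique outer word that is jointly typical with some plausible vector. Typicality refers to the law of one block $(W_i,\bs V_j)$.

\emph{Error analysis.} Suppose $\|\bs Z_j\|\le2\sqrt{n'}$, an event whose probability tends to one. Then $\bs V_j$ is plausible, and every plausible vector lies in $\bs V_j+\mathcal D_j$, where
\[
\mathcal D_j=\left\{\bs z\in\Z^{n'}:\ \|\bs z\|\le2C_2\sqrt{n'P},\ \ \|\bs z-r_j\bs\beta\|\le6\sqrt{n'}\text{ for some }\bs\beta\in B_j^{n'}\right\}.
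\]
A ball of radius $O(\sqrt{n'})$ contains $2^{O(n')}$ integer points. In the definition of $\mathcal D_j$ we have $\|\bs\beta\|=O(L\sqrt{n'})$, so $\lfloor\bs\beta/L\rfloor$ takes $2^{O(n')}$ values. For each value, $\bs\beta$ lies in one of at most $\kappa^{n'}$ unit cubes, and each cube leaves $2^{O(n')}$ choices of $\bs z$. Thus $|\mathcal D_j|\le(C\kappa)^{n'}$.

The correct word is jointly typical with $\bs V_j$ with probability tending to one. A wrong word is independent of $\bs V_j$. By (\ref{eq:IV}) and the usual typicality estimate \cite{CT}, it is jointly typical with any fixed vector with probability at most $2^{-n'(R_i-3)}$. By the union bound over wrong words and over $\bs V_j+\mathcal D_j$, the rates $R_i'=[R_i-4-\log(C\kappa)]^+$ are achievable. None of the error events used here depends on the states.
\end{IEEEproof}

\subsection{Bohr-Set Alignment}

\subsubsection{Definitions}

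Let $N\ge1$ be an integer and $\bs\xi\in\R^d$ a vector of frequencies. With $\langle x\rangle$ denoting the distance from $x$ to $\Z$, put
\[
\varphi(x)=\ln(1+N\langle x\rangle),\qquad\Omega(y)=\sum_{i=1}^d\varphi(\xi_iy).
\]
Both functions are nonnegative, even and subadditive. The sublevel sets of $\Omega$ are Bohr sets in which a few frequencies are allowed large errors. For $L\ge1$, we call $\bs\xi$ \emph{$(N,L,M)$-regular} if the box $\mathcal B=\{-2N,\dots,2N\}^d$ satisfies
\[
|\bs z\cdot\bs\xi|\ge1/L\ \text{ for all }\bs z\in\mathcal B\setminus\{\bs0\},\qquad\#\{\bs z\in\mathcal B:|\bs z\cdot\bs\xi|\le1\}\ge M.
\]

\begin{lem}\label{lem:bohr}
There is an absolute constant $C_0$ such that, for every $(N,L,M)$-regular $\bs\xi\in\R^d$:
\begin{enumerate}
\item[(a)] the set $\{\Omega\le C_0d\}$ meets every closed interval of length $C_0L$;
\item[(b)] for every $E\ge0$, the part of $\{\Omega\le E\}$ in any interval of length $L$ can be covered by at most $e^{2E+C_0d}L/M$ intervals of length $1$.
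\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix 2.
\end{IEEEproof}

We now adapt the frequencies to the channel. Choose a transcendence basis $\bs\lambda=(\lambda_1,\dots,\lambda_\tau)$ of $\Q(\bs g)$ among the cross-ratios. The field $\Q(\bs g)$ has finite dimension over $\Q(\bs\lambda)$ and is spanned by monomials in $\bs g$, so it has a basis $\omega_1,\dots,\omega_\nu$ of such monomials. Clearing denominators, we find a nonzero $q\in\Z[\bs\lambda]$ such that
\begin{equation}
q\,g_{jk}\,\omega_i\in\Z[\bs\lambda]\omega_1+\dots+\Z[\bs\lambda]\omega_\nu\quad\text{for all }i,j,k. \label{eq:module}
\end{equation}
For $m\ge1$, let
\[
\Gamma_m=\{\lambda_1^{e_1}\cdots\lambda_\tau^{e_\tau}\omega_i:\ 0\le e_1,\dots,e_\tau<m,\ 1\le i\le\nu\}.
\]
These $\nu m^\tau$ numbers are linearly independent over $\Q$.

\begin{lem}\label{lem:align}
Let $N=2^m$, let $\theta_1,\dots,\theta_T$ be real, and let $\bs\xi=(\theta_l\gamma)_{l\le T,\,\gamma\in\Gamma_m}$, so that $d=T|\Gamma_m|$. If $\bs\xi$ is $(N,L,M)$-regular, then $A=\{qy:\Omega(y)\le C_0d\}$ is $(C_0|q|L,\ 2^{O(d)}L/M)$-aligning.
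\end{lem}
\begin{IEEEproof}
The first property is Lemma~\ref{lem:bohr}(a). For the second, fix $j$ and $k$. By (\ref{eq:module}), $qg_{jk}\gamma$ is an integer combination of elements of $\Gamma_m$, unless some exponent of $\gamma$ is within $O(1)$ of $m$. These combinations have bounded coefficients, and each element of $\Gamma_m$ appears in $O(1)$ of them. There are $O(|\Gamma_m|/m)$ exceptional $\gamma$, and for them we use $\varphi\le m$. Subadditivity of $\varphi$ now gives
\[
\Omega(qg_{jk}y)\le C\,\Omega(y)+Cd.
\]
Hence $B_j\subseteq\{\Omega\le Cd\}$, and Lemma~\ref{lem:bohr}(b) applies.
\end{IEEEproof}

\subsubsection{Algebraic Cross-Ratios}

In this case the construction is a form of Meyer's model sets \cite{Meyer}.

\begin{thm}\label{thm:alg}
If $\tau=0$, then $\Delta(P)\le C$ for all $P\ge1$.
\end{thm}
\begin{IEEEproof}
Here $\Gamma_m=\{\omega_1,\dots,\omega_\nu\}$ is a basis of a number field. Let $x=\sum_iz_i\omega_i\ne0$, with integers $|z_i|\le2N$. All conjugates of $x$ have modulus at most $CN$, and a fixed integer multiple of $x$ has a nonzero integer norm. Therefore $cN^{1-\nu}\le|x|\le CN$. With $T=1$ and $\theta_1=1/(CN)$, the vector $\bs\xi$ is $(N,C'N^\nu,N^\nu)$-regular for a constant $C'$, and $d=\nu$. For large $m$, Lemma~\ref{lem:align} gives an aligning set with length parameter at least $\sqrt P$ and $\kappa=O(1)$. Proposition~\ref{prop:code} completes the proof.
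\end{IEEEproof}

\subsubsection{Transcendental Cross-Ratios}

Integer combinations of $\Gamma_m$ may now cluster at many scales. We handle this, with no Diophantine assumption, by superposing randomly scaled copies and working at the scale where they are densest.

\begin{thm}\label{thm:trans}
If $\tau\ge1$, then $\Delta(P)\le C(\log P)/t_H(P)$ for all sufficiently large $P$.
\end{thm}
\begin{IEEEproof}
With $N=2^m$, let
\[
\cP=\Big\{\sum_{\gamma\in\Gamma_m}z_\gamma\gamma:\ z_\gamma\in\Z,\ |z_\gamma|\le2N\Big\}.
\]
Every element of $\cP-\cP$ is the value at $\bs g$ of a polynomial of size at most $C_3m$, for a constant $C_3$. Let $m$ be the largest integer with $C_3m<t_H(P)$. By (\ref{eq:tinf}), $m\ge t_H(P)/(2C_3)\ge1$ for large $P$. By (\ref{eq:tH}), distinct elements of $\cP$ are more than $1/P$ apart. They have modulus at most $2^{O(m)}$, which is at most $P$ for large $P$ by (\ref{eq:dirichlet}). Hence
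\[
2^{m|\Gamma_m|}\le|\cP|\le2P^2+1\le P^3.
\]
Let $T$ be the least integer with $|\cP|^T\ge P^3$. Then $|\cP|^T\le P^6$, and so
\begin{equation}
d=T|\Gamma_m|\le\frac{6\log P}{m}=O\Big(\frac{\log P}{t_H(P)}\Big). \label{eq:d}
\end{equation}

Put $V(x)=|\cP\cap[-x,x]|$. Choose $u\in[1/P,P]$ to maximize the upper semicontinuous function $V(u)^T/u$, and set $M=V(u)^T$. Comparison with the endpoint $P$ gives $M\ge u|\cP|^T/P\ge P$. By the choice of $u$,
\begin{equation}
\sum_{\bs v\in\cP^T\setminus\{\bs0\}}\frac1{\max_l|v_l|}=\int_{1/P}^\infty\frac{V(x)^T-1}{x^2}\,dx\le\frac Mu\int_{1/P}^P\frac{dx}x+\frac{V(P)^T}P\le\frac Mu(2\ln P+1). \label{eq:energy}
\end{equation}

Let $\vartheta_1,\dots,\vartheta_T$ be independent and uniform on $[0,1]$. For $\bs v\ne\bs0$ and $\epsilon>0$,
\[
\Pr\Big\{\Big|\sum_l\vartheta_lv_l\Big|<\epsilon\Big\}\le\frac{2\epsilon}{\max_l|v_l|}.
\]
Take $\epsilon=u/(4M(2\ln P+1))$. By (\ref{eq:energy}), some choice of the $\vartheta_l$ has $|\sum_l\vartheta_lv_l|\ge\epsilon$ for all nonzero $\bs v\in\cP^T$. Also, $|\sum_l\vartheta_lv_l|\le Tu$ for the $M$ vectors with $\max_l|v_l|\le u$.

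Set $\theta_l=\vartheta_l/(Tu)$. Since $\Gamma_m$ is linearly independent over $\Q$, the box $\mathcal B$ is in bijection with $\cP^T$. Hence $\bs\xi=(\theta_l\gamma)$ is $(N,L,M)$-regular with
\[
L=4TM(2\ln P+1)\ge P.
\]
For large $P$ we have $C_0|q|L\ge\sqrt P$. Lemma~\ref{lem:align} and Proposition~\ref{prop:code} then give $\Delta(P)\le O(d)+\log(L/M)=O(d+\log\log P)$. The theorem follows from (\ref{eq:d}), because $(\log P)/t_H(P)\ge c\sqrt{\log P}$ by (\ref{eq:dirichlet}).
\end{IEEEproof}

\subsubsection{Calculating the Gap}

We can now match the two bounds.

\begin{thm}\label{thm:main}
For every real matrix $H$ with nonzero entries there are $c,C>0$ such that, for all sufficiently large $P$,
\[
c\,\frac{\log P}{t_H(P)}-C\le\Delta(P)\le C\,\frac{\log P}{t_H(P)}+C.
\]
The lower bound already holds for a single message demanded by all receivers.
\end{thm}
\begin{IEEEproof}
The upper bound follows from Theorems~\ref{thm:alg} and~\ref{thm:trans}. Without states, one transmitter can send a common message to all receivers at rate $\frac12\log P-O(1)$. Comparing this rate with (\ref{eq:outer2}) gives the lower bound.
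\end{IEEEproof}

The DoF region of a family $\cC(P)$ is the set of limits of $\bs R(P)/(\frac12\log P)$ as $P\to\infty$, with $\bs R(P)\in\cC(P)$.

\begin{cor}
For every real matrix $H$, with zero entries allowed, and for every message set, $\cC_\infty$ and $\cC_0$ have the same DoF region. In particular, the $K$-user ASD-GIC has $K/2$ degrees of freedom for almost all gains.
\end{cor}
\begin{IEEEproof}
For nonzero entries, $\Delta(P)=o(\log P)$ by Theorem~\ref{thm:main} and (\ref{eq:tinf}). The proofs of Theorems~\ref{thm:alg} and~\ref{thm:trans} use only a factorization $h_{jk}=r_jg_{jk}b_k$ with nonzero $r_j$ and $b_k$. For general $H$, take $r_j=b_k=1$ and let $\bs g$ list all entries of $H$. The last claim follows because the real $K$-user IC without states has $K/2$ degrees of freedom for almost all gains \cite{Motahari}.
\end{IEEEproof}

For typical gains we need a theorem of Nesterenko \cite{Nesterenko} for $s=1$ and of Mikhailov \cite{Mikhailov} for general $s$. It states that for Lebesgue-almost every $\bs g\in\R^s$ there is a constant $C$ such that
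\begin{equation}
|p(\bs g)|\ge2^{-C\,t(p)^{s+1}}\quad\text{for all nonzero }p\in\Z[x_1,\dots,x_s]. \label{eq:type}
\end{equation}

\begin{cor}\label{cor:arith}
For matrices with nonzero entries, the following hold as $P\to\infty$.
\begin{enumerate}
\item[(a)] $\Delta(P)$ is bounded if and only if all cross-ratios are algebraic. If $\tau\ge1$, then $\Delta(P)\ge c(\log P)^{\tau/(\tau+1)}$.
\item[(b)] For almost every $H$, $\Delta(P)=\Theta\big((\log P)^{s/(s+1)}\big)$. For these $H$ and any fixed $\epsilon>0$, a common message suffers a loss of this order as soon as $Q\ge P^{1+\epsilon}$.
\item[(c)] For every positive function $f(P)=o(\log P)$, there is a $2\times2$ matrix with $\limsup\Delta(P)/f(P)=\infty$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Part (a) follows from Theorems~\ref{thm:alg} and~\ref{thm:main} and from (\ref{eq:dirichlet}).

For (b), fix the first row and column of $H$. Then $\bs g$ is an invertible linear function of the other entries, so (\ref{eq:type}) holds for almost every $H$. It implies $\tau=s$ and, with (\ref{eq:dirichlet}), $t_H(P)=\Theta((\log P)^{1/(s+1)})$. This proves the first claim. For the second, let $p$ attain $t_H(P^\eta)$. By (\ref{eq:dirichlet}) and (\ref{eq:type}), $P^{-C\eta}\le|p(\bs g)|\le P^{-\eta}$. Fix $\eta>0$ with $C\eta\le\frac12$. The minimum in (\ref{eq:outer}) is then at least $P^{\min\{1,\epsilon,2\eta\}}$, and the claim follows.

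For (c), take the cross-ratio $g=\sum_i2^{-n_i}$ with integers $1\le n_1<n_2<\cdots$. The polynomial $2^{n_i}(x-\sum_{l\le i}2^{-n_l})$ shows that $t_H(P_i)\le n_i+1$ for $P_i=2^{n_{i+1}-n_i-1}$. Choose $n_{i+1}$ so large that $\log P_i\ge i(n_i+1)(1+f(P_i))$, and apply Theorem~\ref{thm:main}.
\end{IEEEproof}

We return to the two-user channel (\ref{eq:two}), with $a_{12},a_{21}>0$ and states of unbounded variance. Let $C_{\rm cmp}(P)$ be the sum capacity when transmitter $k$ knows $W_k$ and both receivers decode both messages. Let $C_{\rm coop}(P)$ be the sum capacity when both transmitters know both messages and receiver $j$ decodes only $W_j$, as in a downlink with two cooperating cells.

\begin{cor}\label{cor:two}
As $P\to\infty$, the difference $\frac12\log P-C_{\rm cmp}(P)$ is bounded if $a_{12}a_{21}$ is algebraic. It is at least $c\sqrt{\log P}$ if $a_{12}a_{21}$ is transcendental, and it is $\Theta(\sqrt{\log P})$ for almost all $(a_{12},a_{21})$. If $a_{12}a_{21}\ne1$, the same statements hold for $\log P-C_{\rm coop}(P)$.
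\end{cor}
\begin{IEEEproof}
Without states, $R_1=\frac12\log P-O(1)$ and $R_2=0$ are achievable in the first setting. In the second, $H$ is invertible and zero-forcing achieves $R_1=R_2=\frac12\log P-O(1)$. Each rate loses at most $\Delta(P)$ to the states. The left side of (\ref{eq:outer2}) equals $R_1+R_2$ in the first setting and $\frac12(R_1+R_2)$ in the second. So both differences obey bounds of the form (\ref{eq:main}), and we conclude as in Corollary~\ref{cor:arith} with $s=1$.
\end{IEEEproof}

Each of the two doubly dirty MACs has sum capacity $\frac12\log P+O(1)$ \cite{PZEK}. By Corollary~\ref{cor:two}, their intersection is not achievable to within a constant when $a_{12}a_{21}$ is transcendental. We close with three remarks.

First, the region is discontinuous in the gains at every fixed large $P$. Let $a_{12}=a_{21}=a$. For $a=1$ we have $C_{\rm cmp}(P)=\frac12\log P+O(1)$. For $0<|a-1|\le1/P$, Theorem~\ref{thm:outer} with $p(x)=x-1$ gives $C_{\rm cmp}(P)\le(\frac12-c)\log P+C$, with absolute constants.

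Second, $\Delta(P)$ is a worst case over message sets, and a particular message set may lose less. For the ordinary two-user IC with fixed nonzero gains, time division between the two doubly dirty MACs has a bounded loss. For the same reason, Corollary~\ref{cor:two} does not contradict the inner bounds stated in \cite{GB}, which can be reached by time division.

Third, an unbounded loss does occur in interference channels with private messages and no cooperation. Inequality (\ref{eq:outer2}) remains valid if we add transmitters with independent states and arbitrary gains, with constants that may depend on those gains. Indeed, reveal their states to the receivers; given $W=w$, their signals are then known, and (\ref{eq:fano}) is unchanged. Now take a four-user IC whose first two receivers have gains $(1,0,1,1)$ and $(0,1,1,g)$, with $g$ transcendental. Without states, $R_1=R_2=\frac12\log(1+P)$ is achievable by silencing users 3 and 4. With states, (\ref{eq:outer2}) applied to receivers 1, 2 and transmitters 3, 4 gives $R_1+R_2\le\log P-c\sqrt{\log P}$ for large $P$.

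\section{Conclusion}\label{sec:concl}

We have studied Gaussian networks in which each input is accompanied by an unbounded state known only to its own transmitter. For every fixed real matrix with nonzero entries, the worst-case rate loss is of order $(\log P)/t_H(P)$, up to an additive constant. A scalar causal quantizer aligns the states at all receivers with no loss in degrees of freedom, and no block code with non-causal state knowledge improves the order of its worst-case loss. That loss is bounded exactly when the cross-ratios are algebraic.

\section*{Appendix 1}

Here we prove Lemma~\ref{lem:poly}. We may assume $\delta=p(g_1,\dots,g_s)\ne0$. Put $t=t(p)$ and $m=3t+2$.

A \emph{conditioned vector} is a pair $\sX=(\bs X,T)$, where $\bs X\in\R^n$ has finite second moment, the side information $T$ takes values in some Euclidean space, and $h[\sX]:=h(\bs X|T)$ is finite. Linear combinations of conditioned vectors are always formed from independent copies, and all their side information is kept. Adding a summand does not decrease $h[\cdot]$, and (\ref{eq:sub}) remains valid by averaging. Define
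\[
\cL\sX=\sum_{i=1}^{s+3}\alpha_i\sX^{(i)},\qquad\Phi[\sX]=h[\cL\sX]-\Big(1+\frac1m\Big)h[\sX].
\]

\emph{Step 1: choice of side information.} Consider the conditioned vectors $(\bs U,T)$ whose first component has the law of $\bs U$. On this class $\Phi\ge-h(\bs U|T)/m\ge-h(\bs U)/m$. Let $\eta=D/(10(s+3)^m)$. Choose $\sX=(\bs U,T)$ such that $\Phi[\sX]$ is within $\eta$ of the infimum and is at most the value of $\Phi$ for constant $T$. The second condition gives
\begin{equation}
\big(h[\cL\sX]-h[\sX]\big)+\frac1mI(\bs U;T)\le D, \label{eq:A1}
\end{equation}
where both terms on the left are nonnegative.

\emph{Step 2: adding a dilate of $\sX$.} We claim that for every conditioned vector $\sB=(\bs B,T_B)$ and every $\beta\ne0$,
\begin{equation}
\Phi[\beta\sX+\sB]\le\Phi[\sB]+\eta. \label{eq:A2}
\end{equation}
Let $\sX^*=(\bs U,(T,T_B,\beta\bs U+\bs B))$. Then
\[
h[\sX]-h[\sX^*]=I(\bs U;\beta\bs U+\bs B\,|\,T,T_B)=h[\beta\sX+\sB]-h[\sB].
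\]
This is finite, so $\sX^*$ belongs to the class in Step 1, and $\Phi[\sX]\le\Phi[\sX^*]+\eta$. Take $s+3$ independent copies of $(\bs U,T,\bs B,T_B)$, and let $\mathcal T$ collect their side information. By data processing,
\begin{align*}
h[\cL(\beta\sX+\sB)]-h[\cL\sB]
&=I\Big(\sum_i\alpha_i\bs U^{(i)};\ \sum_i\alpha_i(\beta\bs U^{(i)}+\bs B^{(i)})\ \Big|\ \mathcal T\Big)\\
&\le I\Big(\sum_i\alpha_i\bs U^{(i)};\ (\beta\bs U^{(i)}+\bs B^{(i)})_i\ \Big|\ \mathcal T\Big)\\
&=h[\cL\sX]-h[\cL\sX^*]\\
&\le\Big(1+\frac1m\Big)\big(h[\sX]-h[\sX^*]\big)+\eta.
\end{align*}
The two displays prove (\ref{eq:A2}).

\emph{Step 3: iterating $\cL$.} For $l\le m$, the vector $\cL^l\sX$ is a sum of $(s+3)^l$ independent nonzero dilates of $\sX$, one of which has coefficient $1$. Adding the others one at a time and using (\ref{eq:A2}), we get $\Phi[\cL^l\sX]\le\Phi[\sX]+D/10$. Put $D_l=h[\cL^l\sX]-h[\sX]$. Then $D_0=0$ and, by (\ref{eq:A1}),
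\[
D_{l+1}\le\Big(1+\frac1m\Big)D_l+1.1\,D.
\]
Therefore $D_m\le1.1(e-1)mD$, so
\begin{equation}
h[\cL^m\sX]\le h[\sX]+2mD. \label{eq:A3}
\end{equation}

\emph{Step 4: absorbing $\delta\sX$.} Write $\delta=\beta_1+\dots+\beta_b$, where $b=\|p\|_1\le2^t$ and each $\beta_i$ is a signed monomial in $g_1,\dots,g_s$ of degree at most $t$. The coefficients in $\cL^m\sX$ are the products $\alpha_{i_1}\cdots\alpha_{i_m}$. A signed monomial of degree at most $t$ needs at most $t+1$ of these factors, and each remaining factor can be $\alpha_1$ or $\alpha_2$. It therefore occurs at least $2^{2t+1}\ge b^2+1$ times.

Let $\Sigma_l$ denote a sum of $l$ independent copies of $\sX$, and let
\[
\mathsf N=\sX+\sum_{i=1}^b\beta_i\Sigma_b^{(i)}.
\]
Both $\mathsf N$ and $\Sigma_{b+1}$ have at most $b^2+1$ terms, so they are sub-sums of $\cL^m\sX$. By (\ref{eq:A3}), their entropies are at most $h[\sX]+2mD$. By (\ref{eq:sub}), the increments $h[\Sigma_{l+1}]-h[\Sigma_l]$ are nonincreasing in $l$. Hence
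\[
h[\Sigma_{b+1}]-h[\Sigma_b]\le\frac{2mD}b.
\]
Let $\bs N$ and $\bs N_i$ be the vectors underlying $\mathsf N$ and $\Sigma_b^{(i)}$. Let $(\bs U',T')$ be one more copy of $\sX$, and let $\mathcal T$ collect all side information. The vector $\bs N+\delta\bs U'$ is $\sum_i\beta_i(\bs U'+\bs N_i)$ plus an independent term. Given $(\bs U',\mathcal T)$, the vectors $\bs U'+\bs N_i$ are independent. Thus
\begin{align*}
h[\mathsf N+\delta\sX]-h[\mathsf N]&=I(\bs U';\bs N+\delta\bs U'\,|\,\mathcal T)\le\sum_{i=1}^bI(\bs U';\bs U'+\bs N_i\,|\,\mathcal T)\\
&=b\big(h[\Sigma_{b+1}]-h[\Sigma_b]\big)\le2mD.
\end{align*}
It follows that $h[\sX+\delta\sX]\le h[\mathsf N+\delta\sX]\le h[\sX]+4mD$.

\emph{Step 5: removing the side information.} We have $I(\bs U+\delta\bs U';T,T')\le2I(\bs U;T)$ and $h[\sX]=h(\bs U)-I(\bs U;T)$. By (\ref{eq:A1}),
\[
h(\bs U+\delta\bs U')\le h(\bs U)+4mD+I(\bs U;T)\le h(\bs U)+5mD.
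\]
Since $m\le5t$, the lemma is proved. \hfill$\blacksquare$

\section*{Appendix 2}

Here we prove Lemma~\ref{lem:bohr}. Part (a) follows the Fej\'er-kernel proof of Kronecker's theorem \cite{BJ}. All constants in this appendix are absolute, and convolutions are taken on $\R/\Z$.

Let $\psi(x)=e^{-2\varphi(x)}=(1+N\langle x\rangle)^{-2}$. The Fej\'er kernel
\[
F_N(x)=\sum_{|z|<N}\Big(1-\frac{|z|}N\Big)e^{2\pi\mathrm izx}
\]
is a probability density on $\R/\Z$, and $F_N(x)\le\min\{N,1/(4N\langle x\rangle^2)\}$. Hence
\begin{equation}
F_N\le6N\psi,\qquad F_{4N}\le6N\psi,\qquad\int_0^1\psi\le\frac2N,\qquad\mu:=\int_0^1F_N\varphi\le12. \label{eq:B1}
\end{equation}

Let $f$ be the probability density on $\R$ proportional to $(\sin x/x)^4$. It has a finite second moment $\sigma_f^2$ and is bounded below on $[-2,2]$. The Fourier transforms of $f(x)$ and $x^2f(x)$, taken with kernel $e^{2\pi\mathrm iux}$, vanish for $|u|\ge1$. Let $G$ be a trigonometric polynomial on $(\R/\Z)^d$ with frequencies in $\mathcal B$. By regularity, for every $y_0\in\R$,
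\begin{equation}
\int_\R\frac1Lf\Big(\frac{y-y_0}L\Big)G(y\bs\xi)\,dy=\int_{(\R/\Z)^d}G, \label{eq:B2}
\end{equation}
since every nonconstant term integrates to zero. The same identity holds with $x^2f(x)/\sigma_f^2$ in place of $f(x)$.

\emph{Proof of (a).} By (\ref{eq:B2}), the function $\frac1Lf(\frac{y-y_0}L)\prod_iF_N(\xi_iy)$ is a probability density in $y$. If $Y$ has this density, then $\E(Y-y_0)^2=\sigma_f^2L^2$. Subadditivity gives $|\varphi-F_N*\varphi|\le\mu$. Since $F_N\cdot(F_N*\varphi)$ has degree less than $2N$, identity (\ref{eq:B2}) yields
\[
\E\,\varphi(\xi_iY)\le\mu+\int_0^1F_N\cdot(F_N*\varphi)\le3\mu.
\]
Thus $\E\,\Omega(Y)\le36d$. By Markov's inequality, with probability at least $1/3$ we have both $\Omega(Y)\le108d$ and $|Y-y_0|\le\sqrt3\,\sigma_fL$. Since $y_0$ is arbitrary, (a) follows.

\emph{Proof of (b).} Put $\Psi(y)=e^{-2\Omega(y)}=\prod_i\psi(\xi_iy)$. We have $\psi(x-x')\ge\psi(x)\psi(x')$, so Jensen's inequality gives $F_N*\psi\ge e^{-2\mu}\psi$. Apply (\ref{eq:B2}) to $G(\bs x)=\prod_i(F_N*\psi)(x_i)$ and use (\ref{eq:B1}). For every $y_0$,
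\begin{equation}
\int_{|y-y_0|\le2L}\Psi(y)\,dy\le CL\Big(\frac{2e^{2\mu}}N\Big)^d. \label{eq:B3}
\end{equation}

Next, the Fourier transform of $[1-2|x|]^+$ is nonnegative, and it is at least $1/5$ on $[-1,1]$. The Fourier coefficients of $\prod_iF_{4N}(x_i)$ are nonnegative, and they are at least $2^{-d}$ on $\mathcal B$. By regularity and (\ref{eq:B1}),
\begin{equation}
\int_{-1/2}^{1/2}\Psi(x)\,dx\ge(6N)^{-d}\int_\R[1-2|x|]^+\prod_iF_{4N}(\xi_ix)\,dx\ge\frac{M}{5(12N)^d}. \label{eq:B4}
\end{equation}

Let $y_1,\dots,y_R$ be points of $\{\Omega\le E\}$, at mutual distances at least $1$, in an interval of length $L$ with center $y_0$. The intervals $(y_l-\frac12,y_l+\frac12)$ are disjoint and lie within $2L$ of $y_0$. Subadditivity gives $\Psi(y_l+x)\ge e^{-2E}\Psi(x)$. Comparing (\ref{eq:B3}) with (\ref{eq:B4}), we obtain
\[
R\le5C\,e^{2E}\,(24e^{2\mu})^d\,\frac LM.
\]
A maximal family of such points yields a cover by $2R$ unit intervals, which proves (b). \hfill$\blacksquare$

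\end{document}
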